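# Fermi-sphere point processes from random matrices and number theory, and the repulsive limits of determinantal eigenvalue ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torquato, Scardicchio and Zachary asked whether the Fermi-sphere and Fermi-shells point processes in $\mathbb R^d$, $d\ge2$, correspond to random matrices or to zeros of zeta functions. We settle the matrix question for eigenvalue ensembles whose density is a squared Slater determinant, allowing the eigenvalues to be sent into $\mathbb R^d$ by arbitrary maps. Such an ensemble has an integer *order*, which is at most one for the usual $\beta=2$ ensembles with any potential. At bounded order, we prove that a statistically homogeneous limit with $g_2(0)=0$ exists only for $d\le2$, and we find all such limits that are hyperuniform. They are Fermi seas of finitely many intervals on the line and generalized Ginibre processes in the plane. As a corollary, every homogeneous scaling limit of positive density of orthogonal polynomial ensembles, with arbitrary weights, is a sine or Ginibre process. At unbounded order, every Fermi-shells process is a limit of joint eigenvalues of powers of a character-weighted unitary matrix. It is also a limit of similarly weighted zeros of $L$-functions over large finite fields. The order needed in a periodic box of side $L$ grows like $L^{d-1}$.

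*Keywords:* Point processes, Fermions, Random matrix theory, Hyperuniformity, Number theory

## 1. Introduction

On the real line, three subjects lead to one point process. The sine process, with pair correlation function
$$g_2(t)=1-\frac{\sin^2(\pi t)}{(\pi t)^2},$$
describes the bulk eigenvalues of large unitary and Hermitian random matrices [2], the ground state of free fermions and, conjecturally, the high zeros of the Riemann zeta function [3]. For families of zeta functions over large finite fields the last link is a theorem [4].

Torquato, Scardicchio and Zachary [1] extended the fermionic description to every dimension. Their Fermi-sphere and Fermi-shells processes keep two basic features of the sine process: they are repulsive, $g_2(0)=0$, and hyperuniform, $S(0)=0$. They left open whether the other two descriptions survive, and suggested non-Hermitian matrices such as Ginibre's [5] as the place to look. A companion paper [6] remarks that constructions from eigenvalues and zeros are naturally confined to $d\le2$. The review [7] reports no direct matrix model for fermions in $d\ge2$ outside special planar cases. The radial coordinates of the fermions do split into Wishart-type ensembles [8], but this discards the angles.

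To make the question precise, we start from random eigenvalues $z_1,\dots,z_N\in\mathbb C$, apply any map $F:\mathbb C\to\mathbb R^d$, and take limits. For a normal matrix $\mathsf M$, the points $F(z_j)$ are the joint eigenvalues of the commuting Hermitian matrices $F_1(\mathsf M),\dots,F_d(\mathsf M)$. We treat all ensembles whose density is the squared Slater determinant of a space $V$ of functions, and call $\dim(V+zV)-\dim V$ the *order* of the ensemble. The Gaussian and circular unitary ensembles, Ginibre's ensemble, and all complex Hermitian, unitary or normal one-matrix models have order at most one. Neither the potential nor $F$ is assumed to be regular, and both may change along the sequence. Our results are as follows.

* If the order stays bounded, a homogeneous repulsive limit exists only for $d\le2$. In the plane it obeys a sharp second-moment bound. No Fermi sea in $d\ge2$ can occur (Theorem 1).
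* For each bound on the order, we list all homogeneous, repulsive and hyperuniform limits. At order one they are the sine process and the linear images of the Ginibre process (Theorem 2).
* If the order may grow, every bounded Jordan measurable Fermi sea in every dimension is obtained from unitary matrices weighted by a squared character, and from weighted zeros of function-field $L$-functions. For spheres and shells, the least order needed in a periodic box is proportional to its surface area (Theorem 3).

The first two results are the main ones. The construction in the third is elementary, and the method of the first shows that it is optimal up to a constant.

Bulk universality is normally proved from hypotheses on the weight; see [9, 10] on the line and [11, 12] in the plane. Theorem 2 gives a statement with no such hypothesis: for orthogonal polynomial ensembles, translation invariance of a scaling limit already identifies it (Section 4.5).

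Our starting point is a variance bound that holds for every weight and is invariant under Möbius maps. On the line, related bounds follow from the three-term recurrence [13]. We combine it with Hersch's balancing argument [14] and the blow-up idea of Li and Yau [15]. The behavior of a kernel under multiplication and division by $z$ is also central to the work of Bufetov and Romanov [16] and to the "vortexable" bands of [17].

Section 2 contains background and definitions. Section 3 proves the variance bound and the restriction on the dimension. Section 4 classifies the hyperuniform limits. Section 5 gives the matrix and number-theoretic constructions, and Section 6 discusses the scope of the results.

## 2. Background on Point Processes and Eigenvalue Ensembles

### 2.1. Definitions

A point process $X$ in $\mathbb R^d$ is *homogeneous* if its law is translation invariant. We normalize its density to one and write
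$$\kappa=1-g_2,\qquad S(k)=1-\int\kappa(t)e^{-ik\cdot t}\,dt .$$
We call $X$ *hyperuniform* if $S(0)=0$, and *repulsive* if
$$\lim_{\epsilon\to0}\ \epsilon^{-d}\int_{|t|<\epsilon}g_2(t)\,dt=0. \tag{1}$$
A process is determinantal with kernel $H$ if its correlation functions are $\det[H(x_i,x_j)]$; see [18]. The integral operator with this kernel is denoted by $\mathcal H$. Limits of point processes are limits in distribution for the vague topology.

Inner products are linear in the second argument, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We write $\sigma$ for stereographic projection from $\hat{\mathbb C}=\mathbb C\cup\{\infty\}$ onto the unit sphere of $\mathbb R^3$.

### 2.2. Fermi and Ginibre Processes

A measurable set $\Gamma\subset\mathbb R^d$ of volume $(2\pi)^d$ defines the *Fermi process* with sea $\Gamma$, whose kernel is
$$H(x-y)=(2\pi)^{-d}\int_\Gamma e^{ik\cdot(x-y)}\,dk .$$
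A ball gives the Fermi-sphere process, and finitely many concentric shells give a Fermi-shells process [1]. All Fermi processes are repulsive and hyperuniform. Their structure factor $S(k)=|(\Gamma+k)\setminus\Gamma|/|\Gamma|$ satisfies $S(jk)\le jS(k)$ for positive integers $j$ and tends to one at infinity. Hence
$$S(k)\ge c\min(|k|,1)\qquad\text{for some }c>0. \tag{2}$$

Let $E$ be a nonzero finite-dimensional space of entire functions that is closed under differentiation. Its elements are exponential polynomials. We denote by $\mathcal G_E$ the determinantal process of the projection onto
$$\overline{\operatorname{span}}\,\{z^j\,\overline{e(z)}:\ j\ge0,\ e\in E\}\subset L^2(\mathbb C,e^{-|z|^2}d^2z). \tag{3}$$
The constants give the Ginibre process. The polynomials of degree less than $p$ give the polyanalytic Ginibre process of $p$ filled Landau levels [19].

### 2.3. Ensembles and Their Order

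Let $\mu$ be a $\sigma$-finite Borel measure on $\mathbb C$, and let $V\subset L^2(\mu)$ have orthonormal basis $\psi_1,\dots,\psi_N$. The associated *ensemble* is the law
$$\frac1{N!}\,|\det\psi_i(z_j)|^2\prod_j\mu(dz_j).$$
It is determinantal, and its kernel is the projection $P$ onto $V$. Its *order* is $\dim(V+zV)-N$, computed among measurable functions modulo $\mu$-null sets.

For a partition $\lambda_1\ge\dots\ge\lambda_N\ge0$, the span of the monomials $z^{\lambda_i+N-i}$ gives the law proportional to
$$|s_\lambda(z_1,\dots,z_N)|^2\prod_{i<j}|z_i-z_j|^2\prod_j\mu(dz_j), \tag{4}$$
where $s_\lambda$ is the Schur polynomial. The order is at most the number of distinct $\lambda_i$. The case $\lambda=0$ is an *orthogonal polynomial ensemble*, and it includes all the classical models named in Section 1.

**Definition.** Let $r\ge1$ be an integer. A point process $X$ in $\mathbb R^d$ has *order at most $r$* if it is a limit of processes $X_n=\sum_j\delta_{F_n(z_j)}$, where the $z_j$ form an ensemble $(\mu_n,V_n)$ of order at most $r$ and $F_n:\mathbb C\to\mathbb R^d$ is Borel.

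For $f,g\in C_c(\mathbb R^d)$, the operators $A_n(f)=P_n(f\circ F_n)P_n$ satisfy
$$\mathbb E\prod_{x\in X_n}(1+f(x))=\det(1+A_n(f)),\qquad \mathbb EX_n(f)=\operatorname{tr}A_n(f), \tag{5}$$
$$\mathbb E\sum_{i\ne j}f(x_i)g(x_j)=\operatorname{tr}A_n(f)\operatorname{tr}A_n(g)-\operatorname{tr}A_n(f)A_n(g).$$
For $0\le f\le1$ the variance of $X_n(f)$ is at most its mean. Tightness therefore bounds the means, and (5) then bounds the exponential moments. Thus all moments converge. If $X$ is homogeneous with unit density, then
$$\operatorname{tr}A_n(f)\to\int f,\qquad \operatorname{tr}A_n(f)A_n(g)\to\iint f(x)g(y)\kappa(x-y)\,dx\,dy. \tag{6}$$
For $f,g\ge0$, the second trace is nonnegative and is bounded by both $\operatorname{tr}A_n(f)\operatorname{tr}A_n(g)$ and $\operatorname{tr}A_n(f)\sup g$. So $\kappa$ exists as a function, with $0\le\kappa\le1$ and $\int\kappa\le1$.

## 3. A Conformal Sum Rule and the Bound on the Dimension

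### 3.1. The Sum Rule

**Lemma 1.** *For every ensemble of order at most $r$ and every Möbius map $T$,*
$$\iint|\sigma(Tz)-\sigma(Tz')|^2\,|P(z,z')|^2\,\mu(dz)\mu(dz')\le\frac{4Nr}{N+r}\le4r. \tag{7}$$

*Proof.* Write $T=\alpha_1/\alpha_2$ with $\alpha_1,\alpha_2$ of degree at most one. Put $\alpha=(|\alpha_1|^2+|\alpha_2|^2)^{1/2}$ and $u_j=\alpha_j/\alpha$. The positive operator
$$G=u_1P\bar u_1+u_2P\bar u_2$$
has trace $N$. Its range lies in $\alpha^{-1}(V+zV)$, so its rank is at most $N+r$. By the Cauchy–Schwarz inequality, $\operatorname{tr}G^2\ge N^2/(N+r)$. On the other hand,
$$|G(z,z')|^2=|P(z,z')|^2\left(1-\tfrac14|\sigma(Tz)-\sigma(Tz')|^2\right).$$
The left side of (7) therefore equals $4(N-\operatorname{tr}G^2)$. ∎

### 3.2. Passage to the Limit

Let $X$ be a homogeneous repulsive process of unit density and order at most $r$. Inequality (7) says nothing if $T$ squeezes the relevant eigenvalues to a point, so we first spread them out.

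Fix a nonzero $w\ge0$ in $C_c(\mathbb R^d)$ and an integer $R\ge1$. By (6), the measure $w(F_n(z)/R)P_n(z,z)\mu_n(dz)$ has a positive limiting mass, and its largest atom tends to zero. A finite measure on the sphere, each of whose atoms carries less than half the mass, has a Möbius image with barycenter zero [14, 20]. For large $n$, let $T_n^R$ be such a map. For $v\in C_c(\mathbb R^d\times\hat{\mathbb C})$ put
$$A_n^R(v)=P_n\,v(F_n(z),T_n^Rz)\,P_n .$$

**Lemma 2.** *One can embed each $V_n$ isometrically in $\ell^2$ and pass to a subsequence so that, for all $R$ and $v$,*
$$A_n^R(v)\to\iint v(x,\zeta)\,\nu_x^R(d\zeta)\,D_x\,dx\qquad\text{in trace norm}. \tag{8}$$
*Here the $\nu_x^R$ are probability measures on $\hat{\mathbb C}$, and $D_x=|\phi_x\rangle\langle\phi_x|$ is a continuous family of rank-one projections. The process $X$ is determinantal with kernel $H(x,y)=\langle\phi_x,\phi_y\rangle$. In particular $\kappa$ has a continuous version, and $\kappa(0)=1$.*

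*Proof.* Take $f_j\in C_c(\mathbb R^d)$ with $0\le f_j\le1$ and $f_j=1$ on the ball of radius $j$. Choose $c_j>0$ so that $\sum_jc_jA_n(f_j)$ has trace at most one for all $n$. Embed $V_n$ so that this operator is diagonal with decreasing entries. It is then bounded by $\mathsf D=\operatorname{diag}(1,1/2,1/3,\dots)$.

For $v\ge0$ we have $0\le A_n^R(v)\le C_v\mathsf D$, so these operators are precompact in Hilbert–Schmidt norm. A diagonal argument gives limits $A^R(v)$, which are linear and positive in $v$. By Fatou's lemma, $\operatorname{tr}A^R(f)\le\int f$ for $f=f(x)\ge0$. The Riesz and Radon–Nikodym theorems, applied to the trace and to the matrix entries, give
$$A^R(v)=\iint v(x,\zeta)D^R(x,\zeta)\,\nu_x^R(d\zeta)\,dx,$$
where $D^R(x,\zeta)\ge0$ has a trace that is at most one and does not depend on $\zeta$. The average $D_x=\int D^R(x,\zeta)\nu_x^R(d\zeta)$ does not depend on $R$.

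By (6), $\operatorname{tr}D_xD_y=\kappa(x-y)$ almost everywhere. Average both variables over a small ball and use (1). This gives $\operatorname{tr}D_x^2=1$ at Lebesgue points. Hence $D_x$ is a rank-one projection, and positivity forces $D^R(x,\zeta)=D_x$.

Now $\operatorname{tr}A_n(f)\to\operatorname{tr}A^R(f)$. For $0\le v\le f$, Fatou's lemma applied to $v$ and $f-v$ shows that the traces of $A_n^R(v)$ converge to that of $A^R(v)$. For positive operators this improves the convergence to trace norm. The kernel of $X$ is then read off from (5).

Finally, $\|D_x-D_y\|_2^2=2g_2(x-y)$ almost everywhere. By (1), the averages of $D$ over small balls converge to $D$ in essential supremum norm. So $D$ has a continuous version. ∎

This is where repulsion is used: it makes all eigenvalues sent to the same position $x$ share one state $\phi_x$.

For a Möbius map $T$, define
$$m_T^R(x)=\int\sigma(T\zeta)\,\nu_x^R(d\zeta),\qquad \Delta_T^R(t)=\int|m_T^R(x+t)-m_T^R(x)|^2\,dx .$$
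We omit $T$ when it is the identity. The choice of $T_n^R$ gives
$$\int w(x/R)\,m^R(x)\,dx=0. \tag{9}$$
Apply (7) to $T\circ T_n^R$, and insert the cutoff $f_j\circ F_n$ in both variables. The left side becomes a combination of traces of products $A_n^R(v)A_n^R(v')$. Letting $n\to\infty$ and then $j\to\infty$ yields $2\iint\kappa(x-y)[1-m_T^R(x)\cdot m_T^R(y)]\le4r$, that is,
$$\int\kappa(t)\Delta_T^R(t)\,dt+2\Big(\int\kappa\Big)\int\big(1-|m_T^R|^2\big)\,dx\le4r. \tag{10}$$

The function $\sqrt{\Delta^R}$ is subadditive, and $\kappa\ge1/2$ near the origin. Averaging $\Delta^R(t)\le2\Delta^R(t')+2\Delta^R(t-t')$ over small $t'$ bounds $\Delta^R$ near the origin. Subadditivity then gives
$$\Delta^R(t)\le C(1+|t|^2). \tag{11}$$
Here and below, constants do not depend on $R$.

### 3.3. Large-Scale Behavior

**Lemma 3.** *Suppose that $\Delta^R(t)\le C(1+|t|^d)$ for all $R$ and $t$. Then there is a nonconstant $u:\mathbb R^d\to\hat{\mathbb C}$ such that, along a sequence $R\to\infty$,*
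$$\int|\sigma(\zeta)-\sigma(u(x))|^2\,\nu_{Rx}^R(d\zeta)\to0\qquad\text{in }L^1_{\rm loc}(dx). \tag{12}$$
*Moreover, $\sup_R\Delta^R(t)$ is not $o(|t|^d)$ as $|t|\to\infty$.*

*Proof.* The bounded functions $M_R(x)=m^R(Rx)$ satisfy
$$\int|M_R(x+t)-M_R(x)|^2dx=R^{-d}\Delta^R(Rt)\le C(R^{-d}+|t|^d). \tag{13}$$
By the Kolmogorov–Riesz theorem, a subsequence converges in $L^2_{\rm loc}$. By (10), $\int(1-|M_R|^2)\le CR^{-d}$, so the limit has unit length. Write it as $\sigma\circ u$. The integral in (12) equals $2-2M_R\cdot\sigma(u)$, which tends to zero.

By (9), $\int w\,\sigma(u)=0$, so $u$ is not constant. If $\sup_R\Delta^R(t)$ were $o(|t|^d)$, the equality in (13) would make $u$ constant. ∎

**Theorem 1.** *Let $X$ be a homogeneous repulsive point process in $\mathbb R^d$ of unit density and order at most $r$. Then $d\le2$. If $d=2$, the matrix $\Sigma=\int tt^{\mathsf T}[1-g_2(t)]\,dt$ is finite and*
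$$2\pi\sqrt{\det\Sigma}\le r. \tag{14}$$
*In particular, no Fermi process in dimension $d\ge2$ has finite order.*

*Proof.* For $d\ge3$, (11) contradicts Lemma 3.

Let $d=2$, and take $u$ from Lemma 3. By (13), $\sigma(u)$ has a square integrable gradient. By (12), $m_T^R(Rx)\to\sigma(Tu(x))$ in $L^2_{\rm loc}$. The squared $L^2$ norm of $R[m_T^R(Rx+t)-m_T^R(Rx)]$ is $\Delta_T^R(t)$. Weak lower semicontinuity, Fatou's lemma and (10) therefore give
$$\int\kappa(t)\int|t\cdot\nabla\sigma(Tu)|^2\,dx\,dt\le4r\qquad\text{for every }T. \tag{15}$$

Choose a point $x_0$ at which $u$ is finite and approximately differentiable, with nonzero differential $\ell:\mathbb R^2\to\mathbb C$. The maps $[u(x_0+\epsilon x)-u(x_0)]/\epsilon$ also satisfy (15), and they converge to $\ell$ locally in measure. Since $|d\sigma|^2=4|dz|^2/(1+|z|^2)^2$, lower semicontinuity gives
$$\int\kappa(t)|\ell t|^2dt\int\frac{dx}{(1+|\ell x|^2)^2}\le r .$$
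The first factor is positive. So $\ell$ is invertible, and the second factor is $\pi/|\det\ell|$. The first factor is $\operatorname{tr}(\ell\Sigma\ell^{\mathsf T})\ge2|\det\ell|\sqrt{\det\Sigma}$. This proves that $\Sigma$ is finite and gives (14).

A hyperuniform process with finite $\Sigma$ has $S(k)=O(|k|^2)$. For a Fermi process this contradicts (2). ∎

The Ginibre process has $\kappa(t)=e^{-\pi|t|^2}$ and attains (14) with $r=1$. Thus (14) is a one-sided form of the Stillinger–Lovett second-moment condition [21].

## 4. Classification of the Hyperuniform Limits

**Theorem 2.** *Let $r\ge1$. The homogeneous, repulsive and hyperuniform point processes of unit density and order at most $r$ are exactly the following:*

1. *for $d=1$, the Fermi processes whose sea is a union of at most $r$ intervals;*
2. *for $d=2$, the unit-density images of the processes $\mathcal G_E$, $\dim E\le r$, under invertible real-linear maps.*

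*There are none for $d\ge3$. For $r=1$, the list consists of the sine process and the linear images of the Ginibre process.*

The case $d\ge3$ is in Theorem 1. In Sections 4.1–4.4, $X$ has the properties in Theorem 2, and we keep the notation of Section 3.

### 4.1. Translation Symmetry of the Kernel

Let $\mathcal K$ be the closed span of the $\phi_x$. By (8), the operator $\int D_x\,dx$ is at most one. Its expectation in each $\phi_y$ is $\int\kappa=1$. Hence
$$\int D_x\,dx=1\quad\text{on }\mathcal K. \tag{16}$$
So $\mathcal H$ is the orthogonal projection onto the functions $x\mapsto\langle\phi_x,\eta\rangle$, $\eta\in\mathcal K$.

We show by induction on $j$ that the cycle product $\gamma=\operatorname{tr}(D_{x_1}\cdots D_{x_j})$ is translation invariant. This is clear for $j\le2$, and $|\gamma|$ is always invariant.

Suppose that $\kappa(x_i-x_l)\ne0$ for two indices not adjacent on the cycle. Then $\gamma\,\kappa(x_i-x_l)$ is a product of two shorter cycle products, so $\gamma$ is invariant. Otherwise $\gamma$ and $\bar\gamma$ are the only cycles of length $j$ that contribute to the $j$-particle correlation function, so $\operatorname{Re}\gamma$ is invariant. Under translation, $\gamma$ then varies continuously among at most two values, and is constant.

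Cycle products determine a Gram matrix up to phases: fix the phase of each vector along a chain of nonorthogonal vectors starting at a base point. Consequently there are unitaries $U_t$ on $\mathcal K$ with $U_tD_xU_t^*=D_{x+t}$.

Nearby $\phi_x$ are not orthogonal, so the $D_x$ act irreducibly and generate the compact operators on $\mathcal K$. Thus $U_t$ is unique up to a phase and defines a continuous projective representation of $\mathbb R^d$. By Bargmann's theorem [22], the phases can be chosen so that $U$ is strongly continuous and
$$U_sU_t=e^{ib(s,t)/2}U_{s+t},$$
with $b$ a real antisymmetric bilinear form. We take $\phi_x=U_x\phi_0$.

If $b=0$, then $\mathcal H$ is a convolution projection and $X$ is a Fermi process. This is automatic for $d=1$. For $d=2$ it is impossible by Theorem 1.

### 4.2. A Rank Condition

The Cauchy transform of a complex measure $\tau$ on $\hat{\mathbb C}$ is $\int(\zeta-\xi)^{-1}\tau(d\zeta)$, with the integrand zero at $\zeta=\infty$. Call an $(r+1)\times(r+1)$ matrix of measures *degenerate* if the determinant of their Cauchy transforms vanishes for almost every $\xi\in\mathbb C$.

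The map $\zeta\mapsto(\zeta-\cdot)^{-1}$ is continuous from $\hat{\mathbb C}$ to $L^1_{\rm loc}(\mathbb C)$. So weak convergence of measures gives convergence of the transforms in $L^1_{\rm loc}$, and weak limits of degenerate matrices are degenerate.

**Lemma 4.** *If $f_0,\dots,f_r\in\operatorname{ran}\mathcal H$ and $h_0,\dots,h_r\in\ker\mathcal H$, then for every $R$ the matrix of measures*
$$\int f_i(x)\overline{h_j(x)}\;\nu_x^R\;dx$$
*is degenerate.*

*Proof.* First fix $n$. Write $(T_n^Rz-\xi)^{-1}=\alpha(z)/\beta(z)$, with $\alpha,\beta$ of degree at most one. For all but countably many $\xi$, the space $\beta V_n$ has codimension at most $r$ in $V_n+zV_n$. Hence $\alpha f/\beta\in V_n$ for all $f$ in a subspace of $V_n$ of codimension at most $r$. It follows that the images under $T_n^R$ of the measures $f_i\bar h_j\mu_n$ form a degenerate matrix whenever $f_i\in V_n$ and $h_j\perp V_n$.

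Finite sums $f(x)=\sum_lg_l(x)\langle\phi_x,\eta_l\rangle$, with $g_l\in C_c(\mathbb R^d)$, are dense in $L^2(\mathbb R^d)$. For such a sum put
$$J_nf=\sum_l(g_l\circ F_n)\,\eta_l^{(n)}\in L^2(\mu_n),$$
where $\eta_l^{(n)}$ is the projection of $\eta_l$ onto $V_n\subset\ell^2$. By (8), the image of $J_nf\,\overline{J_nh}\,\mu_n$ converges weakly to $\int f\bar h\,\nu_x^R\,dx$. Also $P_nJ_nf\to\int f(x)\phi_x\,dx$, a vector of norm $\|\mathcal Hf\|$. Therefore
$$\|P_nJ_nf\|\to\|\mathcal Hf\|,\qquad\|(1-P_n)J_nf\|\to\|(1-\mathcal H)f\| .$$
Approximate the given $f_i$ and $h_j$ by finite sums, and apply $P_nJ_n$ and $(1-P_n)J_n$ respectively. A diagonal sequence exhibits the required matrix as a weak limit of degenerate ones. ∎

### 4.3. One Dimension

Here $X$ is a Fermi process with some measurable sea $\Gamma$. We first show that $\Gamma$ consists of finitely many intervals.

The increments of $m^R$ are square integrable, so its Fourier transform $\tilde m$ is a function away from the origin. Plancherel's formula and (10) give
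$$\Delta^R(t)=\frac1{2\pi}\int|e^{ikt}-1|^2|\tilde m|^2dk,\qquad\frac1\pi\int S(k)|\tilde m|^2dk\le4r .$$
Consequently
$$\Delta^R(t)\le2r\sup_{k\ne0}\frac{\min(2|kt|,4)}{S(k)} .$$
By (2), this is at most $C(1+|t|)$, so Lemma 3 applies. If $S(k)/|k|\to\infty$ as $k\to0$, the bound is $o(|t|)$, which Lemma 3 forbids. Thus the difference quotients of $1_\Gamma$ are bounded in $L^1$ along a sequence $k\to0$. So $1_\Gamma$ has bounded variation, and up to a null set $\Gamma$ is a finite union of disjoint closed intervals.

Suppose that there are more than $r$ intervals, and let $k_0,\dots,k_r$ be distinct right endpoints. Take $f$ and $h$ with Fourier transforms in $C_c^\infty(-\infty,0)$ and $C_c^\infty(0,\infty)$ respectively. For large $R$,
$$R^{-1/2}e^{ik_jx}f(x/R)\in\operatorname{ran}\mathcal H,\qquad R^{-1/2}e^{ik_jx}h(x/R)\in\ker\mathcal H .$$
By (12) and the Riemann–Lebesgue lemma, the matrices of Lemma 4 converge to $\tau$ times the identity, where $\tau$ is the image of $f\bar h\,dx$ under $u$.

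Degeneracy makes the Cauchy transform of $\tau$ vanish almost everywhere, so $\tau$ is carried by $\infty$. Its total mass is $\int f\bar h=0$, so $\tau=0$. Hence $\int\sigma(u)f\bar h\,dx=0$ for all such $f$ and $h$. The Fourier transform of $\sigma(u)$ therefore vanishes on an open half-line. Since $\sigma(u)$ is real and bounded, it is constant, contrary to Lemma 3.

So $\Gamma$ has at most $r$ intervals. The converse is proved in Section 5.1.

### 4.4. Two Dimensions

Put $f=H(\cdot,0)$. By Theorem 1, $|t|f(t)$ is square integrable. The main step is to show that
$$\ell f\in\operatorname{ran}\mathcal H\quad\text{for some nonzero real-linear }\ell:\mathbb R^2\to\mathbb C. \tag{17}$$

#### 4.4.1. Linearization of the rank condition

Choose $\varrho$ and a bounded set $B$ of positive measure on which $|u|\le\varrho$ and $\nabla\sigma(u)\ne0$. Let $v\in C_c^\infty(\mathbb C)$ equal $\zeta$ for $|\zeta|\le\varrho+2$. Take $g\in C_c(\mathbb R^2)$, and set $h=(1-\mathcal H)g$ and $\omega=f\bar h$. Then $|t|h(t)$ is square integrable, $(1+|t|^2)\omega$ is integrable, and $\int\omega=0$.

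For $x\in B$ and $\xi$ in the unit disk $\mathbb D$, define
$$Y_R(x,\xi)=R\iint\frac{\omega(t)}{\zeta-\xi}\,\nu^R_{Rx+t}(d\zeta)\,dt,\qquad Z_R(x)=R\iint\omega(t)v(\zeta)\,\nu^R_{Rx+t}(d\zeta)\,dt .$$
All limits in $R$ are taken along the sequence of Lemma 3.

*First, $Y_R\to0$ in measure.* Otherwise, along a subsequence, $|Y_R|>\epsilon$ with probability at least $\epsilon$ for uniform $(x,\xi)$. Choose $x_0,\dots,x_r\in B$ and $\xi\in\mathbb D$ uniformly and independently. By Jensen's inequality, all $|Y_R(x_i,\xi)|$ exceed $\epsilon$ with probability at least $\epsilon^{r+1}$.

By Section 4.1, each translation followed by a suitable phase factor commutes with $\mathcal H$. Apply Lemma 4 to these translates of $f$ and $h$ by $Rx_i$, and multiply the matrix of Cauchy transforms by $R$. Its diagonal entries are $Y_R(x_i,\xi)$. An off-diagonal entry has $L^1(\mathbb D)$ norm at most
$$CR\int|f(y-Rx_i)|\,|h(y-Rx_j)|\,dy .$$
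This tends to zero for $x_i\ne x_j$, because the $L^2$ norms of $f$ and $h$ outside a ball of radius $s$ are $o(1/s)$. So for large $R$ the matrix is invertible with positive probability, contrary to Lemma 4.

*Second, $Z_R\to0$ in measure on $B$.* From (10) and (11),
$$\int dx\iint|\sigma(\zeta)-\sigma(\zeta_0)|^2\,\nu^R_{Rx+t}(d\zeta)\,\nu^R_{Rx}(d\zeta_0)\le\frac{C(1+|t|^2)}{R^2}. \tag{18}$$
For $|\zeta_0|\le\varrho+1$ and every $\zeta\in\hat{\mathbb C}$,
$$\int_{\mathbb D}\Big|\frac{(\zeta_0-\xi)^2}{\zeta-\xi}-(\zeta_0-\xi)+v(\zeta)-\zeta_0\Big|\,d^2\xi\le C|\sigma(\zeta)-\sigma(\zeta_0)|^2. \tag{19}$$
Indeed, for $|\zeta|\le\varrho+2$ the integrand is $|\zeta-\zeta_0|^2/|\zeta-\xi|$. For other $\zeta$, the left side is bounded and the right side is bounded below.

Sample $\zeta_0$ from $\nu^R_{Rx}$. Since $\int\omega=0$, (18) and (19) show that $(\zeta_0-\xi)^2Y_R+Z_R$ has $L^1$ norm $O(1/R)$ on the event $|\zeta_0|\le\varrho+1$. By (12), the probability of this event tends to one. This proves the second assertion.

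*Third, we compute the weak limit of $Z_R$.* The functions $v_R(x)=\int v\,d\nu^R_{Rx}$ converge to $v\circ u$ in $L^2_{\rm loc}$, and
$$Z_R(x)=\int\omega(t)\,R\,[v_R(x+t/R)-v_R(x)]\,dt .$$
By (18), $Z_R$ is bounded in $L^2$ and converges weakly to $\int\omega(t)\,t\cdot\nabla(v\circ u)\,dt$. By the second assertion, this limit vanishes almost everywhere on $B$.

Let $g$ range over a countable dense subset of $L^2$, and choose one $x\in B$ that works for all of them. Then $\ell(t)=t\cdot\nabla(v\circ u)(x)$ is nonzero, and $\ell f$ is orthogonal to $\ker\mathcal H$. This proves (17).

#### 4.4.2. Identification of the process

Since $b\ne0$, the Stone–von Neumann theorem [23] gives $\mathcal K=L^2(\mathbb R)\otimes\mathcal M$ and $U_x=W_x\otimes1$. In suitably oriented coordinates,
$$W_x=\exp\big[i\sqrt{b_0}\,(x_1Q_1+x_2Q_2)\big],\qquad[Q_1,Q_2]=i,\qquad b_0>0 .$$
By the orthogonality relations [23], the left side of (16) is $(2\pi/b_0)\,1\otimes D'$, where $D'$ is the reduced state of $\phi_0$ on $\mathcal M$. Hence $p=2\pi/b_0$ is the dimension of $\mathcal M$, and $D'=1/p$. The Schmidt decomposition of $\phi_0$ is then $p^{-1/2}\sum_{j=1}^p\psi_j\otimes\epsilon_j$, with both families orthonormal.

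Let $\Pi$ be the projection onto $\mathcal E=\operatorname{span}(\psi_j)$. The Weyl transform $G\mapsto p^{-1/2}\operatorname{tr}(W_x^*G)$ is unitary from the Hilbert–Schmidt operators onto $L^2(\mathbb R^2)$. Under this transform:

* $\operatorname{ran}\mathcal H$ corresponds to the operators with $G=G\Pi$;
* $f$ corresponds to a multiple of $\Pi$;
* multiplication by $\ell$ corresponds to commutation with a nonzero complex combination $Q$ of $Q_1$ and $Q_2$.

Because $|t|f\in L^2$, the commutators $[Q_i,\Pi]$ are Hilbert–Schmidt. So the finite-rank projection $\Pi$ preserves the domain of each $Q_i$, and $\mathcal E$ lies in both domains.

Now (17) says that $\Pi Q(1-\Pi)=0$, or $Q^*\mathcal E\subset\mathcal E$. Thus $Q^*$ has a square integrable eigenfunction. Solving this first-order equation shows that $Q^*$ is a multiple of an annihilation operator $a$, with $[a,a^*]=1$. We can then write $W_x=\exp(za^*-\bar za)$, where $x\mapsto z$ is a real-linear isomorphism onto $\mathbb C$.

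Let $\Omega$ be the vacuum of $a$, and put $e_\psi(z)=\langle\psi,e^{-za^*}\Omega\rangle$. Then
$$e_{a\psi}=-e_\psi',\qquad\langle W_x\psi,(a^*)^j\Omega\rangle=e^{-|z|^2/2}(\bar z-\partial_z)^je_\psi(z). \tag{20}$$
So $E=\{e_\psi:\psi\in\mathcal E\}$ has dimension $p$ and is closed under differentiation, and $\operatorname{ran}\mathcal H$ is spanned by the functions $e^{-|z|^2/2}\bar z^je(z)$, $e\in E$. Conjugating a Hermitian kernel does not change its process. By (3), $X$ is a linear image of $\mathcal G_E$.

To bound $p$, make an area-preserving linear change of coordinates so that $\Sigma$ is scalar. In these coordinates put $a_0=(Q_1+iQ_2)/\sqrt2$. Unitarity of the Weyl transform gives
$$2\pi\sqrt{\det\Sigma}=\tfrac12\sum_{i=1}^2\|[Q_i,\Pi]\|_2^2=\|(1-\Pi)a_0^*\Pi\|_2^2+\|(1-\Pi)a_0\Pi\|_2^2 .$$
The two terms on the right differ by $\|a_0^*\Pi\|_2^2-\|a_0\Pi\|_2^2=p$. Hence (14) gives $p\le r$.

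If $p=1$, then $\psi_1$ is an eigenvector of $a$, so it equals some $W_y\Omega$ up to a phase. The kernel is then a translate of the Ginibre kernel, up to phases, and $\mathcal G_E$ is the Ginibre process.

Conversely, every space $E$ of Section 2.2 comes from an $a$-invariant space $\mathcal E$, because exponential polynomials lie in the Fock space. By (20), $\mathcal G_E$ then has, at unit density, a continuous projection kernel of the form $\langle U_x\phi_0,U_y\phi_0\rangle$. It is therefore homogeneous, repulsive and hyperuniform. Restricting (3) to $j<n$ gives ensembles of order at most $\dim E$. Their projections increase to that of $\mathcal G_E$, so they converge to $\mathcal G_E$.

Together with Section 5.1, this proves Theorem 2. ∎

### 4.5. Universality for Arbitrary Weights

For ordinary rescaling, both repulsion and hyperuniformity are automatic.

**Corollary.** *Take any sequence of orthogonal polynomial ensembles on $\mathbb R$, or on $\mathbb C$, and rescale by any invertible real, respectively complex, affine maps. Suppose that the result converges to a homogeneous process of positive density on $\mathbb R$, respectively $\mathbb C$. Then the limit is, up to a dilation, the sine process, respectively the Ginibre process.*

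*Proof.* The affine maps can be absorbed into $\mu_n$, and we may assume unit density.

For a smooth compactly supported $f$, Lemma 1 with $Tz=z/R$ bounds
$$\operatorname{Var}X_n(f(\cdot/R))=\tfrac12\iint|f(z/R)-f(z'/R)|^2|P_n(z,z')|^2\,d\mu_n\,d\mu_n$$
uniformly in $n$ and $R$. For the limit process this variance is $(S(0)+o(1))R^d\int f^2$. Hence $S(0)=0$.

Let $1_\delta$ be the indicator of $|z|<\delta$. Choose $\delta$ so that $\operatorname{tr}(1_\delta P_n)\le1/2$ for large $n$. Every $g\in V_n$ then has at least half its squared norm outside this disk, so $\|g\|^2\le2\delta^{-2}\|zg\|^2$. Thus division by $z$ has squared norm at most $2\delta^{-2}$ on the hyperplane of polynomials vanishing at zero.

The trace of $G=P_n1_\epsilon P_n$ on this hyperplane is therefore at most $2\epsilon^2\delta^{-2}\operatorname{tr}G$. This bounds the sum of all eigenvalues of $G$ except the largest. Hence
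$$(\operatorname{tr}G)^2-\operatorname{tr}G^2\le4\epsilon^2\delta^{-2}(\operatorname{tr}G)^2 .$$
In the limit, $\iint_{|x|,|y|<\epsilon}g_2(x-y)=O(\epsilon^{2d+2})$, which implies (1).

Theorem 2 now applies with $r=1$. In the plane it gives a linear image of the Ginibre process, for which $2\pi\sqrt{\det\Sigma}=1$. Taking $Tz=z/R$ in (7), and letting $n\to\infty$ and then $R\to\infty$, gives $\pi\operatorname{tr}\Sigma\le1$. So $\Sigma$ is scalar, and the linear map is a similarity. ∎

## 5. Fermi Processes from Unitary Matrices and $L$-Functions

### 5.1. The Matrix Model

We use the classical description of characters of $U(N)$ as fermion states on the circle (see, e.g., [24]), together with Kronecker's substitution.

Let $\Gamma\subset\mathbb R^d$ be bounded and Jordan measurable, with volume $(2\pi)^d$. For a large integer $L$, put
$$\Lambda=\{k\in\mathbb Z^d:2\pi k/L\in\Gamma\},\qquad N=|\Lambda| .$$
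The *periodic Fermi gas* is the determinantal process on $(\mathbb R/L\mathbb Z)^d$ with kernel $H_L(x-y)=L^{-d}\sum_{k\in\Lambda}e^{2\pi ik\cdot(x-y)/L}$.

For an integer $M\ge L^2$, set $\mathbf a=(1,M,\dots,M^{d-1})$. The integers $\mathbf a\cdot k$, $k\in\Lambda$, are distinct. Shift them to $n_1>\dots>n_N=0$, and put $\lambda_i=n_i-N+i$. Finally define
$$F(e^{2\pi i\theta})=L\theta\,\mathbf a\bmod L\mathbb Z^d,$$
with values in $[-L/2,L/2)^d$.

**Theorem 3.** *Let $\mathsf U\in U(N)$ have density $|s_\lambda(\mathsf U)|^2$ with respect to Haar measure. Let $X_{L,M}$ be the image of its eigenvalues under $F$, that is, the rescaled joint eigenangles of $\mathsf U,\mathsf U^M,\dots,\mathsf U^{M^{d-1}}$.*

1. *As $L\to\infty$ with $M\ge L^2$, $X_{L,M}$ converges to the Fermi process with sea $\Gamma$. As $M\to\infty$ with $L$ fixed, it converges to the periodic Fermi gas.*
2. *Suppose that $\Gamma$ is a ball or a finite union of concentric shells. For large $L$, the least order of the periodic Fermi gas lies between $cL^{d-1}$ and $CL^{d-1}$, where $c,C>0$ depend only on $\Gamma$.*

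*Proof.* By Weyl's formulas, the eigenvalues have law (4) with $\mu=d\theta$. Up to phases, their kernel is
$$\sum_{k\in\Lambda}e^{2\pi i(\mathbf a\cdot k)(\theta-\theta')}=L^dH_L(F(z)-F(z')).$$
So $X_{L,M}$ is determinantal with kernel $H_L$ relative to the image of $L^d\,d\theta$ under $F$.

The first $d$ digits of $\theta$ in base $M$ determine which cell of side $L/M$ contains $F(e^{2\pi i\theta})$. Each cell therefore receives exactly its volume. So the reference measure tends to Lebesgue measure as $L/M\to0$. Also $H_L\to H$ locally uniformly as $L\to\infty$, by convergence of Riemann sums. The Fredholm series in (5) converges term by term and is dominated by Hadamard's inequality. This proves part 1.

The ensemble has order at most $|(\Lambda+e_1)\setminus\Lambda|$, where $e_1$ is the first coordinate vector. For balls and shells this is $O(L^{d-1})$, which gives the upper bound in part 2. For $d=1$ it is at most the number of intervals of $\Gamma$, which supplies the converse left open in Section 4.3.

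For the lower bound, suppose that the periodic gas has order at most $r$. Rescale the torus to volume $N$, and repeat Section 3.2 on it with $w=1$. We obtain a function $m$ with $|m|\le1$, $\int m=0$ and
$$\iint\kappa(x-y)[1-m(x)\cdot m(y)]\,dx\,dy\le2r .$$
Convolution with $\kappa$ has eigenvalues $|\Lambda\cap(\Lambda+k)|/N$, $k\in\mathbb Z^d$. Since $m$ has no constant mode,
$$2r\ge\min_{k\ne0}|(\Lambda+k)\setminus\Lambda| .$$
Each line parallel to $k$ that meets $\Lambda$ contributes at least one point to this difference, and contains $O(L)$ points of $\Lambda$. Since $N\sim L^d$, we get $r\ge cL^{d-1}$. ∎

### 5.2. Zeros of $L$-Functions

Fix $N\ge3$, and let $\chi$ range over the even primitive Dirichlet characters of $\mathbb F_q[t]$ modulo $t^{N+2}$. By Weil's theorem, their $L$-functions have the form
$$\mathcal L(s,\chi)=(1-q^{-s})\det\big(1-q^{1/2-s}\Theta_\chi\big),\qquad\Theta_\chi\in U(N).$$
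Katz proved that the conjugacy classes of the $\Theta_\chi$ become equidistributed in $PU(N)$ as $q\to\infty$ [25].

With $N$, $\lambda$ and $F$ as above, choose $\chi$ with probability proportional to $|s_\lambda(\Theta_\chi)|^2$. Independently choose a height $\tau$ uniformly in $[0,2\pi/\log q]$. Let $\frac12+i\gamma_j$ be the $N$ zeros on the critical line in one period, and form the points
$$F\big(q^{i(\gamma_j-\tau)}\big),\qquad j=1,\dots,N. \tag{21}$$
The weight is a continuous class function on $PU(N)$, the height supplies a uniform scalar phase, and $F$ is continuous almost everywhere. So (21) converges to $X_{L,M}$ as $q\to\infty$. By Theorem 3, a further limit $L\to\infty$ gives the Fermi process with sea $\Gamma$. This includes every Fermi-sphere and Fermi-shells process.

## 6. Conclusions and Discussion

For squared Slater ensembles, the matrix question of [1] has a precise answer. A Fermi process has order at most $r$ exactly when $d=1$ and its sea consists of at most $r$ intervals. For $d\ge2$, no choice of potential or of functions of the matrix extracts a Fermi process from the usual $\beta=2$ ensembles, Hermitian or not. A squared character in the weight does produce every Fermi-shells process, at an order proportional to the surface area of the box. The same argument shows that unweighted families equidistributed in $PU(N)$ cannot replace the weighted family in Section 5.2.

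The hypotheses on the limit cannot be dropped. Very high powers of a Haar unitary matrix have independent eigenvalues [26], and so give the Poisson process in every dimension. Its square gives the superposition of two independent sine processes [27], which is hyperuniform but not repulsive. Sending a rapidly alternating half of the spectrum far away gives a thinned sine process, which is repulsive but not hyperuniform.

Theorems 1 and 2 do not cover $\beta\ne2$ or biorthogonal ensembles with non-Hermitian kernels. The number-theoretic statement concerns weighted families over function fields, with $q\to\infty$ taken first. It says nothing about the Riemann zeta function.
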